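\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Short Proofs of the Tight Coreset Bounds for $(k,z)$-Clustering\\ in Euclidean and Doubling Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Huang, Li, and Xu recently determined the optimal size of coresets for $(k,z)$-clustering in Euclidean and doubling metrics, up to logarithmic factors. We give short, self-contained proofs of both of their theorems.

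In Euclidean space we prove the lower bound
\[
\widetilde\Omega\bigl(\min\{k^{\frac{2z+2}{z+2}}\eps^{-2},\,k\eps^{-z-2}\}\bigr)
\]
for all $z\ge1$, $k\ge1$, and $0<\eps<1$. One extra center masks a halfspace, so that the costs of two opposite queries differ by an exact threshold function. A telescoping sum turns thresholds into parities, which detect any sparse reweighting. The same computation covers every $z$ and both branches of the minimum.

In doubling dimension $D$ and for $z\ge2$, the optimal size is $\widetilde\Theta(kD\min\{k^{1-2/z}\eps^{-2},\eps^{-z}\})$ when $\eps$ is small and $D\gtrsim\log(2/\eps)$. We obtain both branches of the upper bound from one variance estimate for ordinary sensitivity sampling.
\end{abstract}

\section{Introduction}

This paper concerns the number of points needed to summarize an instance of $(k,z)$-clustering, for a fixed real $z\ge1$.\footnote{Constants hidden by $O,\Omega,\lesssim,\asymp$ depend only on $z$. Tildes also hide powers of $\log(2k/\eps)$. Logarithms are to base two.}

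\paragraph{$(k,z)$-clustering.}
Let $X$ be a finite subset of a metric space $(\calX,d)$, with weights $u_p>0$ that equal one in the unweighted case. A \emph{query} is a set $C\subseteq\calX$ of $k$ centers, and its cost is
\[
\cost_z(X,C)=\sum_{p\in X}u_p\,d^z(p,C),\qquad d(p,C)=\min_{c\in C}d(p,c).
\]
We consider Euclidean spaces of any dimension, and spaces of \emph{doubling dimension} at most $D$, in which $2^D$ balls of radius $r/2$ suffice to cover any ball of radius $r$.

\paragraph{Coresets.}
A coreset stands in for the dataset on all queries at once.

\begin{definition}[Coreset]
A subset $S\subseteq X$ with weights $w_p\ge0$ is an \emph{$\eps$-coreset} of $X$ if, for every query $C$, the signed error $\Delta(C)=\cost_z(S,C)-\cost_z(X,C)$ satisfies $|\Delta(C)|\le\eps\,\cost_z(X,C)$. We always put $w_p=0$ for $p\notin S$.
\end{definition}

\paragraph{Coreset sizes.}
Every Euclidean dataset has $\eps$-coresets of size $\widetilde O(k\eps^{-z-2})$~\cite{CLSS} and of size $\widetilde O(k^{(2z+2)/(z+2)}\eps^{-2})$~\cite{HLW24}. L.~Huang, J.~Li, and Wu~\cite{HLW24} showed that the first bound is tight for $\eps\gtrsim k^{-1/(z+2)}$. Hu, Huang, Li, and Xu~\cite{HHLX} showed that the second is tight for all smaller $\eps$, and they also settled doubling metrics for $z>2$.

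We know of three proofs of the full Euclidean lower bound. Hu et al.~\cite{HHLX} make a single query compute a parity, using a ladder of centers that must be calibrated level by level when $z\ne2$. For small $k$ they invoke the lower bound of~\cite{CLSS}. P.~Huang, Y.~Li, and Wu~\cite{HLW26} have simpler queries, which compute a perturbed ReLU. Their hard point set then requires a singular-value estimate on the hypercube, a Warren-type count of sign patterns, and a sampling step. Prabhu, Schwiegelshohn, and Shyam~\cite{PSS}, independently of~\cite{HHLX}, treat $k\ge2$ through sums of absolute inner products and Fourier analysis. This leaves a natural question.

\begin{quote}
\textbf{Problem.} \emph{Can the tight bounds be proved with simple queries and an elementary analysis at the same time?}
\end{quote}

\subsection{Our Contributions}

We give such proofs for both theorems of~\cite{HHLX}, over their whole parameter ranges.

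\begin{theorem}[Euclidean coreset lower bound]\label{thm:euclid}
Fix $z\ge1$. For all integers $k\ge1$ and all $0<\eps<1$, some finite unweighted Euclidean dataset has the property that each of its $\eps$-coresets has size
\[
\Omega\Bigl(\Lambda^{-4}\min\bigl\{k^{\frac{2z+2}{z+2}}\eps^{-2},\,k\eps^{-z-2}\bigr\}\Bigr),
\qquad \Lambda=\log\bigl(2+k^{-1/(z+2)}\eps^{-1}\bigr).
\]
\end{theorem}

The two upper bounds quoted above then give the optimal size, as in~\cite{HHLX}.

\begin{corollary}[Optimal Euclidean coreset size]
The worst-case size of Euclidean $\eps$-coresets is $\widetilde\Theta(\min\{k^{(2z+2)/(z+2)}\eps^{-2},\,k\eps^{-z-2}\})$.
\end{corollary}

Our loss of $\Lambda^4$ is slightly smaller than the $\Lambda^5$ of~\cite{HHLX}. We do not recover two refinements that go beyond that paper: the cubic logarithmic loss of~\cite{HLW26}, and the extension in~\cite{PSS} to coresets containing points outside $X$.

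\begin{theorem}[Optimal coreset size in doubling metrics]\label{thm:doubling}
Fix $z\ge2$, let $k\ge1$, and put $\Phi(\eps)=k\min\{k^{1-2/z}\eps^{-2},\,\eps^{-z}\}$.
\begin{enumerate}
\item[(i)] There is $\eps_z\in(0,1)$ such that, for $0<\eps\le\eps_z$ and $D\ge2(z+16)\log(2/\eps)$, some unweighted dataset in a finite metric of doubling dimension at most $D$ requires $\eps$-coresets of size $\Omega(D\,\Phi(\eps))$.
\item[(ii)] For $0<\eps<1$ and $D\ge1$, every finite weighted dataset in doubling dimension at most $D$ has an $\eps$-coreset of size $O(\Phi(\eps)\,[D\log(2/\eps)+\log k])$.
\end{enumerate}
In the range of (i), the optimal worst-case size is therefore $\widetilde\Theta(D\,\Phi(\eps))$.
\end{theorem}

Neither theorem relies on an earlier coreset result. The only inequalities we quote are those of H\"older and Bernstein.

\subsection{Technical Overview}

\paragraph{What we keep from earlier constructions.}
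The Euclidean dataset is a grid whose cells are translates of one $q$-point set. Most rows are served by their own centers. A few \emph{active} rows are served from afar by one center per column, which carries a sign $\sigma_{ji}$ for each active cell $(j,i)$. This sharing of centers is due to~\cite{HLW24}, and the plain grid appears in~\cite{HLW26,PSS}. From~\cite{HHLX} we take two ideas: subtracting the errors of queries with opposite signs, and testing a reweighting against four-wise independent parities $(-1)^{h_s}$. Here $h_s\in\{0,\dots,L\}$ is an inner product with a direction $v$, and $L=O(\log q)$.

\paragraph{Masking a halfspace.}
We give the direction $v$ to a single extra center, the \emph{mask}, which takes over all active points with $h_s>t$. The remaining active points stay with their column centers, where the distance takes only two values. Reversing the signs therefore changes the cost of a point by exactly
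\[
\gamma\,\sigma_{ji}\,\mathbf 1[h_s\le t],
\]
and the exponent $z$ enters only through the scalar $\gamma$. A center common to the active rows also occurs in~\cite{HLW26}. There it is equidistant from the active points and the directions sit in the column centers, which leads to a ReLU distorted by $z$. Moving the direction to the common center removes the distortion.

\paragraph{From thresholds to parities.}
A coreset is accurate on every query, so no single query has to compute a parity. As is familiar from threshold circuits~\cite{HMPST}, parity is an alternating sum of $L+1$ thresholds. We add up the corresponding error bounds and lose only a factor $O(L)$. This one line replaces the ladder and calibration of~\cite{HHLX}, and the spectral and counting arguments of~\cite{HLW26}.

\paragraph{Doubling metrics.}
The lower bound uses the instance of~\cite{HHLX}, and we only streamline its description and parameters. For the upper bound, Hu et al.\ design two-point summaries for one branch and cite~\cite{CSS} for the other. We use independent sensitivity sampling~\cite{LS,FL} for both. The variance is governed by $\tau^{z-2}$, where $\tau$ is the distance from a cluster to the query in units of a local scale. The sampling distribution essentially forces $\tau\lesssim k^{1/z}$, and truncation forces $\tau\le1/\eps$. These two bounds give the two branches.

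\subsection{Other Related Work}

Coresets for doubling metrics whose size is independent of $|X|$ go back to~\cite{HJLW}. Bansal et al.~\cite{BCPSS} showed that sensitivity sampling is optimal there for $k$-means. Reducing variance by subtracting a per-cluster cost, and handling far clusters through their masses, are ideas from~\cite{CSS,HLW24}. Our covering argument and choice of representative queries follow~\cite{HHLX}. Our removal of $\log|X|$ is an inductive form of the iterative size reduction of~\cite{BJKW}.

\section{Optimal Euclidean lower bound}

This section proves Theorem~\ref{thm:euclid}. We assume $k\ge2$ until the boundary cases in Section~\ref{sec:error}.

\subsection{Construction of the dataset}

Both lower bounds use the next lemma, which packages the discrepancy argument of~\cite{HHLX}. Section~\ref{sec:parity} contains its short proof. Inner products of binary words are taken over the integers.

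\begin{lemma}[Parities detect omissions]\label{lem:parity}
Let $q\ge2$ be a power of two and $L=4\log q$. There are distinct words $b_1,\dots,b_q\in\{0,1\}^{2L}$, each with exactly $L$ ones, with the following property. Let $1\le g\le B$ be integers, let $I$ be a finite set, and let $w:[B]\times I\times[q]\to\R$ vanish on at least half of its domain. Then there are $J\subseteq[B]$ of size $g$, a word $v\in\{0,1\}^{2L}$, and signs $\sigma\in\{\pm1\}^{J\times I}$ with
\begin{equation}\label{eq:parity}
\sum_{j\in J,\,i\in I}\sigma_{ji}\sum_{s\in[q]}(w_{jis}-1)(-1)^{\ip{b_s}{v}}\ \ge\ \tfrac14\,g|I|\sqrt q .
\end{equation}
\end{lemma}

Fix such $q$, $L$, and $b_s$, together with an integer $1\le n\le(k/2)^{2/(z+2)}$. Put
\[
R=\sqrt n,\qquad B=\lfloor nR^z\rfloor,\qquad m=\lfloor k/2\rfloor,
\]
so that $n\le B\le k/2$. We work in the orthogonal sum $\R^B\oplus\R^m\oplus\R^{2L}\oplus\R$. Let $e_j$ and $u_i$ be the standard bases of the first two summands, regard words as vectors in the third, and let $f$ be a unit vector in the last. The dataset $X$ consists of the $Bmq$ distinct points
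\[
p_{jis}=4R\,e_j+u_i+\frac{b_s}{\sqrt L}\qquad(j\in[B],\ i\in[m],\ s\in[q]).
\]
Each has squared norm $16R^2+2$.

\subsection{A family of query center sets}

Fix a set $J\subseteq[B]$ of $n$ active rows and a word $v\in\{0,1\}^{2L}$. Write $h_s=\ip{b_s}{v}\in\{0,\dots,L\}$. For $\sigma\in\{\pm1\}^{J\times[m]}$ and $t\in\{0,\dots,L\}$, the query $C(\sigma,t)$ contains:
\begin{itemize}
\item the \emph{row centers} $4R\,e_j$ for $j\notin J$;
\item the \emph{column centers} $c_i=3R\,u_i-\frac1{8L}\sum_{j\in J}\sigma_{ji}e_j$ for $i\in[m]$, all of squared norm $\nu=9R^2+R^2/(64L^2)$;
\item the \emph{mask} $c_0=Rv/\sqrt L+\lambda f$, where $\lambda\ge0$ is chosen so that $\|c_0\|^2=\nu-6R+(2t+1)R/L$.
\end{itemize}
Such a $\lambda$ exists because $\nu-6R\ge3R^2$ while $\|Rv/\sqrt L\|^2\le2R^2$. This uses $(B-n)+m+1\le k$ centers. We pad to exactly $k$ with centers too remote to serve any point. Put
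\[
\beta=16R^2+2+\nu-6R\in[19R^2,26R^2].
\]

\begin{claim}[Pointwise and total costs]\label{clm:cost}
For $j\in J$,
\begin{equation}\label{eq:min}
d^2\bigl(p_{jis},C(\sigma,t)\bigr)=\beta+\frac RL\min\{\sigma_{ji},\ 2(t-h_s)+1\}.
\end{equation}
For $j\notin J$, this squared distance is at most $2$ and does not depend on $\sigma$. Consequently, $\cost_z(X,C(\sigma,t))\lesssim R^z\,nmq$.
\end{claim}

\begin{proof}
Let $p=p_{jis}$ with $j\in J$. Expanding $\|p\|^2+\|c\|^2-2\ip pc$ gives
\[
\|p-c_{i'}\|^2=\beta+\frac RL\sigma_{ji'}+6R\cdot\mathbf 1[i'\ne i]\quad(i'\in[m]),
\qquad
\|p-c_0\|^2=\beta+\frac RL\bigl(2(t-h_s)+1\bigr).
\]
Thus $c_i$ is the nearest column center, at squared distance at most $27R^2$. The row centers are at squared distance $32R^2+2$. This proves~\eqref{eq:min}.

If $j\notin J$, then $p$ is at squared distance $2$ from its row center, and for no center $c$ does $\|c\|$ or $\ip pc$ depend on $\sigma$. The total cost is at most $[n(27R^2)^{z/2}+2^{z/2}B]mq$, and $B\le nR^z$.
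\end{proof}

\subsection{Coreset error and parameter choice}\label{sec:error}

\begin{proposition}\label{prop:half}
There is $c\in(0,1)$, depending only on $z$, such that if $\eps^2nq\log^4q\le c$, then every $\eps$-coreset of $X$ has more than $|X|/2$ points.
\end{proposition}

\begin{proof}
Suppose $(S,w)$ is an $\eps$-coreset with $|S|\le|X|/2$. Take $J,v,\sigma$ from Lemma~\ref{lem:parity}, with $g=n$ and $I=[m]$, and define
\[
F_t=\sum_{j\in J,\,i\in[m]}\sigma_{ji}\sum_{s:\,h_s\le t}(w_{jis}-1),\qquad F_{-1}=0.
\]
The minimum in~\eqref{eq:min} equals $\sigma_{ji}$ when $h_s\le t$, and is independent of $\sigma$ when $h_s>t$. Hence
\[
\Delta(C(\sigma,t))-\Delta(C(-\sigma,t))=\gamma F_t,
\qquad
\gamma=(\beta+R/L)^{z/2}-(\beta-R/L)^{z/2}.
\]
The mean value theorem gives $\gamma\asymp R^{z-1}/L$. Both errors are $O(\eps R^znmq)$ by Claim~\ref{clm:cost}, so $|F_t|\lesssim\eps RL\,nmq$ for every $t$. Now group the terms of~\eqref{eq:parity} by the value of $h_s$:
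\[
\tfrac14\,nm\sqrt q\ \le\ \sum_{t=0}^L(-1)^t(F_t-F_{t-1})\ \lesssim\ \eps RL^2\,nmq.
\]
Since $R^2=n$ and $L=4\log q$, this says $\eps^2nq\log^4q\gtrsim1$, which is impossible if $c$ is small enough.
\end{proof}

\paragraph{Choosing the parameters.}
Suppose $\eps^2\le c/2$, and set
\[
n=\bigl\lfloor\min\{(k/2)^{2/(z+2)},\ c\,\eps^{-2}/2\}\bigr\rfloor\ge1,\qquad T=\frac{c}{\eps^2n}\ge2.
\]
Let $q\ge2$ be the largest power of two with $q\log^4q\le T$. Then $q\gtrsim T/\log^4T$. Also $n\asymp\min\{k^{2/(z+2)},\eps^{-2}\}$, so $\log T\lesssim\Lambda$. By Proposition~\ref{prop:half}, every $\eps$-coreset has size greater than
\[
\tfrac12Bmq\ \gtrsim\ \frac{k\,n^{z/2}}{\eps^2\Lambda^4}\ \asymp\ \Lambda^{-4}\min\bigl\{k^{\frac{2z+2}{z+2}}\eps^{-2},\,k\eps^{-z-2}\bigr\}.
\]

\paragraph{Boundary cases.}
If $\eps$ exceeds a positive constant depending on $z$, we only need the bound $\Omega(k)$. Take any $k$ distinct points. If $S$ omits one, then a query containing $S$ but not that point has cost zero on $S$ and positive cost on $X$.

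If $k=1$ and $\eps$ is small, we need $\Omega(\eps^{-2})$. Use the simplex $\{e_1,\dots,e_N\}$ with $N\ge4$, as in~\cite{CLSS}. Suppose an $\eps$-coreset has at most $N/2$ points, and let $\sigma_s\in\{\pm1\}$ be the sign of $w_s-1$. The point $e_s$ is at squared distance $2\pm2\sigma_s/\sqrt N\in[1,3]$ from the center $\mp\sigma/\sqrt N$. These two queries cost $O(N)$, and their signed errors differ by $\Omega(N^{-1/2}\sum_s|w_s-1|)=\Omega(\sqrt N)$. Thus $\eps^2N\gtrsim1$, which fails when $N$ is a small constant times $\eps^{-2}$. This proves Theorem~\ref{thm:euclid}.

\subsection{Proof of Lemma~\ref{lem:parity}}\label{sec:parity}

We combine the classical construction of four-wise independent bits~\cite{Joffe,ABI} with the fourth moment method~\cite{Berger}.

\begin{proof}
Identify $[q]$ with the field $\F_q$. Write $(1,s,s^2,s^3)$ as $L$ bits, using a basis of $\F_q$ over $\F_2$, and append the complements of these bits to obtain $b_s$. By the Vandermonde determinant, any four or fewer of these words are linearly independent over $\F_2$. For uniform $v$, the signs $(-1)^{\ip{b_s}v}$ are therefore unbiased and four-wise independent.

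For $a\in\R^q$, it follows that $Y=\sum_sa_s(-1)^{\ip{b_s}v}$ has $\E Y^2=\|a\|_2^2$ and $\E Y^4\le3\|a\|_2^4$. H\"older's inequality $\E Y^2\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$ yields $\E|Y|\ge\|a\|_2/\sqrt3\ge\|a\|_1/\sqrt{3q}$.

Let $J$ be the $g$ rows in which $w$ has the most zeros. They contain at least $g|I|q/2$ zeros, so
\[
\E\sum_{j\in J,\,i\in I}\Bigl|\sum_s(w_{jis}-1)(-1)^{\ip{b_s}v}\Bigr|\ \ge\ \frac{g|I|q/2}{\sqrt{3q}}\ \ge\ \tfrac14\,g|I|\sqrt q.
\]
Choose $v$ attaining at least the mean, and let $\sigma_{ji}$ be the sign of the inner sum.
\end{proof}

\section{Lower bound in doubling metrics}

We prove Theorem~\ref{thm:doubling}(i). Following~\cite{HHLX}, we write the parities directly into the metric.

\subsection{Construction of the ambient metric}

Let $B=\lceil k/2\rceil$, let $n\ge1$ and $1\le m\le B$ be integers, and let $q,L,b_s$ be as in Lemma~\ref{lem:parity}. Put $R=3m^{1/z}$. Let $Z$ be the disjoint union of
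\[
P=[m]\times[n]\times[q]\qquad\text{and}\qquad W=[m]\times\{\pm1\}^n\times\{0,1\}^{2L}.
\]
Distinct points in the same part are at distance $2$. Between the parts, set
\[
d_Z\bigl((i,\ell,s),(i',\theta,v)\bigr)=
\begin{cases}R+\theta_\ell(-1)^{\ip{b_s}v},&i'=i,\\ R+1,&i'\ne i.\end{cases}
\]
A triangle meeting both parts has one side $2$ and two sides in $[R-1,R+1]$, so $d_Z$ is a metric. The ambient space is $\calX=[2k]\times Z$, with
\[
d\bigl((j,y),(j',y')\bigr)=\max\{2R|j-j'|,\ d_Z(y,y')\},
\]
and the dataset is $X=[B]\times P$. We call $\{j\}\times Z$ row $j$.

In an interval of integers, every ball is covered by three balls of half its radius. Applying this to the copies of each $y\in Z$ covers any ball of $\calX$ by $3|Z|$ balls of half its radius. Since $|Z|\le2|W|=2m2^nq^8$, the doubling dimension is at most $n+\log(6mq^8)$.

\subsection{Coreset error and parameter choice}

Suppose $(S,w)$ is an $\eps$-coreset with $|S|\le|X|/2$. Take $J,v,\sigma$ from Lemma~\ref{lem:parity}, with $g=\lfloor B/m\rfloor$ and $I=[m]\times[n]$. In each row $j\in J$, the query $C^\pm$ contains the $m$ points $(i,\pm(\sigma_{j,(i,\ell)})_{\ell\in[n]},v)\in W$. In each row of $[B]\setminus J$ it contains one fixed data point. This uses $gm+B-g\le2B-1\le k$ centers, and we pad with points from rows beyond $B$.

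Different rows are at least $2R$ apart. So a data point $(i,\ell,s)$ in row $j\in J$ is at distance $R\pm\sigma_{j,(i,\ell)}(-1)^{\ip{b_s}v}$ from $C^\pm$. Every other data point is at the same distance, at most $2$, from both queries. As $B\le2gm\le gR^z$, both queries cost $O(gR^zmnq)$. By~\eqref{eq:parity},
\[
\bigl[(R+1)^z-(R-1)^z\bigr]\cdot\tfrac14\,gmn\sqrt q\ \le\ \Delta(C^+)-\Delta(C^-)\ \lesssim\ \eps\,gR^zmnq.
\]
The bracket is $\Omega(R^{z-1})$. Hence $\eps\,m^{1/z}\sqrt q>c$ for some $c\in(0,1)$ depending only on $z$.

\paragraph{Choosing the parameters.}
For $\eps\le\eps_z:=c/2$, take
\[
n=\lfloor D/2\rfloor,\qquad m=\bigl\lfloor\min\{B,\ (c/(2\eps))^z\}\bigr\rfloor\asymp\min\{k,\eps^{-z}\}.
\]
Then $c^2\eps^{-2}m^{-2/z}\ge4$, and we let $q$ be the largest power of two not exceeding this number. Since $m\le\eps^{-z}$ and $q\le\eps^{-2}$, the doubling dimension is at most $D/2+(z+16)\log(2/\eps)\le D$. Since $\eps\,m^{1/z}\sqrt q\le c$, every $\eps$-coreset has size greater than
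\[
\tfrac12Bmnq\asymp kD\eps^{-2}m^{1-2/z}\asymp D\,\Phi(\eps).
\]

\section{Upper bound in doubling metrics}

Let $z\ge2$, let $\calX$ have doubling dimension at most $D$ with $D\ge1$, and let $0<\eps<1$. In this section a query may be any nonempty set of at most $k$ centers. Write $\kappa=\min\{k,\eps^{-z}\}^{1-2/z}$, so that $\Phi(\eps)=k\kappa\eps^{-2}$.

\begin{lemma}[One round of sampling]\label{lem:round}
Every weighted $n$-point dataset in $\calX$ has an $\eps$-coreset of size $O(\Phi(\eps)[\log n+D\log(2/\eps)])$.
\end{lemma}

\subsection{Coreset construction and proof of Theorem~\ref{thm:doubling}(ii)}

If $n\le k$, keep all of $X$. Otherwise let $\{a_1,\dots,a_k\}$ be a cheapest $k$-subset of $X$, and let $V>0$ be its cost. Moving each center of a query to its nearest data point at most doubles every $d(p,C)$ with $p\in X$. Hence $V\le2^z\cost_z(X,C)$ for all $C$.

Partition $X$ into clusters $P_i\ni a_i$ according to the nearest $a_i$, and let $M_i$ be the total weight of $P_i$. Give each $p\in P_i$ the \emph{scale}
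\[
r_p=\Bigl(d^z(p,a_i)+\frac V{kM_i}\Bigr)^{1/z},\qquad\text{so that}\qquad\sum_pu_pr_p^z=2V.
\]
Draw $N$ points independently, choosing $p$ with probability $u_pr_p^z/(2V)$. Each draw of $p$ adds $2V/(Nr_p^z)$ to its weight $w_p$. In particular, $\sum_pw_pr_p^z=2V$ always holds. Section~\ref{sec:analysis} shows that this sample proves Lemma~\ref{lem:round}.

\paragraph{Removing the input-size dependence.}
Put $H(\eps)=D\log(2/\eps)+\log k\ge1$ and $G(\eps)=K\Phi(\eps)H(\eps)$, where $K\ge2$. Suppose $X$ has an $\eps/2$-coreset of size at most $G(\eps/2)$, and apply Lemma~\ref{lem:round} to it with accuracy $\eps/3$. The result is an $\eps$-coreset of $X$, because $\eps/2+\eps/3+\eps^2/6\le\eps$. Since $\log G(\eps/2)\le\log K+O(H(\eps))$, its size is $O(\Phi(\eps)H(\eps)\log K)$. This is at most $G(\eps)$ once $K$ is a large enough constant.

For large $t$, the set $X$ is itself a $2^{-t}\eps$-coreset of size at most $G(2^{-t}\eps)$. Downward induction on $t$ proves Theorem~\ref{thm:doubling}(ii).

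\subsection{Proof of Lemma~\ref{lem:round}: error analysis}\label{sec:analysis}

For $\phi:X\to\R$, write $\Delta\phi=\sum_p(w_p-u_p)\phi(p)$. This is the average of $N$ independent copies of $Y-\E Y$, where $Y=2V\phi(p)/r_p^z$ for one draw $p$. Bernstein's inequality~\cite[Chapter~2]{BLM} gives, for $t>0$,
\begin{equation}\label{eq:bernstein}
\Pr[|\Delta\phi|>t]\le2\exp\Bigl(-\frac{Nt^2}{2\,\E Y^2+2t\max|Y|}\Bigr).
\end{equation}
For the indicator of $P_i$ we have $0\le Y\le2kM_i$ and $\E Y=M_i$, so
\begin{equation}\label{eq:mass}
\Pr\bigl[|w(P_i)-M_i|>\eps M_i\bigr]\le2\exp\bigl(-N\eps^2/(8k)\bigr).
\end{equation}

Given a query $C$, write $Q=\cost_z(X,C)\gtrsim V$, and let $\rho_p=d(a_i,C)$ for $p\in P_i$. Since $|d(p,C)-\rho_p|\le r_p$,
\begin{equation}\label{eq:total}
\sum_pu_p(\rho_p+r_p)^z\lesssim Q.
\end{equation}
Split the cost of a point as $d^z(p,C)=\rho_p^z+g_C(p)+\xi_C(p)$, where
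\begin{align*}
g_C(p)&=\min\{d(p,C),r_p/\eps\}^z-\min\{\rho_p,r_p/\eps\}^z,\\
\xi_C(p)&=\max\{d(p,C),r_p/\eps\}^z-\max\{\rho_p,r_p/\eps\}^z.
\end{align*}
The term $\xi_C(p)$ vanishes unless $r_p<\eps(\rho_p+r_p)$. By the mean value theorem, we therefore always have
\begin{equation}\label{eq:far}
|\xi_C(p)|\le z\eps(\rho_p+r_p)^z.
\end{equation}

\paragraph{Bounding the variance.}
Let $\tau_p=\min\{1+\rho_p/r_p,\ 1/\eps\}$. The two minima in $g_C(p)$ are at most $\tau_pr_p$ and differ by at most $r_p$, so $|g_C(p)|\le z\,r_p^z\tau_p^{z-1}$. For $p\in P_i$, the definition of $r_p$ and~\eqref{eq:total} give $(\rho_p/r_p)^z\le kM_i\rho_p^z/V\lesssim kQ/V$. As $Q/V\gtrsim1$ and $0\le1-2/z\le1$, we obtain
\[
\tau_p^z\lesssim\min\{k,\eps^{-z}\}\,Q/V,\qquad\text{and hence}\qquad V\tau_p^{z-2}\lesssim\kappa Q.
\]
For $\phi=g_C$, using~\eqref{eq:total} again,
\[
\max|Y|\lesssim\max_pV\tau_p^{z-1}\lesssim\frac{\kappa Q}\eps,
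\qquad
\E Y^2\lesssim\sum_pu_p(\tau_pr_p)^z\cdot V\tau_p^{z-2}\lesssim\kappa Q^2.
\]
So~\eqref{eq:bernstein} yields
\begin{equation}\label{eq:onequery}
\Pr[|\Delta g_C|>\eps Q]\le2\exp\bigl(-\Omega(N\eps^2/\kappa)\bigr).
\end{equation}

\paragraph{Covering the queries.}
For each $p\in X$, cover the ball of radius $2r_p/\eps$ around $p$ by at most $(4\eps^{-z-1})^D$ balls of radius $\eps^zr_p$. List all these small balls, over all $p$, in nondecreasing order of radius. Let each center of $C$ mark the first listed ball containing it, if there is one. The set of marked balls is the \emph{type} of $C$. The logarithm of the number of types is $O(k[\log n+D\log(2/\eps)])$.

Let $C$ and $C'$ have the same type, let $p\in P_i$, and let $y\in\{p,a_i\}$. If $d(y,C)<r_p/\eps$, then a center of $C$ nearest to $y$ lies within $2r_p/\eps$ of $p$. It therefore marks a ball of radius at most $\eps^zr_p$, and this ball contains a center of $C'$. Thus $d(y,C')\le d(y,C)+2\eps^zr_p$. By symmetry, $\min\{d(y,C),r_p/\eps\}$ and $\min\{d(y,C'),r_p/\eps\}$ always differ by at most $2\eps^zr_p$. The mean value theorem gives
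\begin{equation}\label{eq:net}
|g_C(p)-g_{C'}(p)|\le2\cdot z(r_p/\eps)^{z-1}\cdot2\eps^zr_p=4z\eps\,r_p^z.
\end{equation}

\paragraph{Uniform coreset guarantee.}
Before sampling, choose for each type that occurs a representative query whose cost is at most twice the infimum for that type. This is possible because all costs are at least $2^{-z}V>0$. Let $N$ be a large constant times $k\kappa\eps^{-2}[\log n+D\log(2/\eps)]$, rounded up, and recall that $n>k$. By a union bound, with positive probability the event in~\eqref{eq:mass} occurs for no cluster and the event in~\eqref{eq:onequery} occurs for no representative. Fix such a sample.

Let $C$ be any query and $C'$ its representative. Since $\rho_p$ is constant on each cluster,
\[
|\Delta(\rho^z)|\le\eps\sum_pu_p\rho_p^z\lesssim\eps Q.
\]
Together with $\sum_pw_pr_p^z=2V$, this shows that~\eqref{eq:total} also holds with $w$ in place of $u$. Then~\eqref{eq:far} gives $|\Delta\xi_C|\lesssim\eps Q$. Finally, by~\eqref{eq:net},
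\[
|\Delta g_C|\le|\Delta g_{C'}|+4z\eps\sum_p(u_p+w_p)r_p^z\le2\eps Q+16z\eps V\lesssim\eps Q.
\]
Adding the three estimates shows that the sample is an $O(\eps)$-coreset. Dividing $\eps$ by a constant changes $N$ by a constant factor, and Lemma~\ref{lem:round} follows. \qed

\end{document}
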